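# An Oscillating Learning Curve for High-Degree Polynomial SVMs: Why Normalisation Can Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

We compute the effect of normalising the feature vectors of a hard-margin support vector machine without offset in a solvable model. The inputs are uniform in the $n$-dimensional ball of radius $\sqrt n$, and a constant true label is flipped with probability $0<\eta<1/2$. The sample size is $\lfloor\mu^n\rfloor$ with $\mu>\sqrt3$, and the kernel is polynomial of even degree $p\gg n^2$. As $n\to\infty$, the expected error of the normalised machine tends to the nearest-neighbour value $2\eta(1-\eta)$. We also determine the limit for the unnormalised machine, for all $\mu$ outside a discrete set. As $\mu$ grows, this limit switches infinitely often between $2\eta(1-\eta)$ and a value above $1/2$ that tends to one as $\eta\to0$. With 1% label noise it is below 2% on one family of intervals and above 85% on the other. The cause is that the prediction is relayed along a chain of support vectors with alternating labels, so that it depends on the parity of the length of that chain.

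## 1 Introduction

Kernel classifiers are commonly trained on feature vectors of unequal length, although the sign of a linear function depends only on the direction of its argument. Herbrich and Graepel [8] proved a PAC-Bayesian bound in terms of the normalised margin and recommended that the support vector machine (SVM) be run on normalised feature vectors. They supported this with experiments on polynomial kernels of increasing degree; see also [6]. Margin bounds have since been made tight up to constants, both for arbitrary large-margin classifiers [11] and for the SVM itself [7]. Such worst-case bounds, however, do not say what either machine does on a given distribution.

For rules that fit noisy labels exactly, the benchmark is the nearest-neighbour error $2\eta(1-\eta)$ at noise level $\eta$ [4]. An SVM with a very narrow radial kernel can behave like this rule [16]. Other interpolating rules overfit catastrophically, in the terminology of [13]; see [3, 14]. Learning curves with several descents are known for kernel regression when the sample size is polynomial in the dimension [12, 18], and polynomial SVMs of fixed degree were studied in that regime in [5]. Errors above chance level have been obtained for specially structured data [10].

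In this paper we ask what the *unnormalised* polynomial SVM does when its degree is high. We answer this for uniform inputs in a high-dimensional ball, a constant target with label noise, even degree and exponentially many examples. In this model the machine alternates infinitely often between matching its normalised counterpart and being worse than a coin toss. In the bad phases, *less* noise gives a *larger* limiting error. We know of no earlier result of this kind for an SVM.

The main idea is as follows. A short feature vector needs a very large coefficient to reach margin one. A neighbour with the opposite label must cancel its influence, a neighbour of that point must cancel the cancellation, and so on until the test point is reached. Section 2 defines the model. Section 3 reduces the SVM to such chains and determines their best shape. Section 4 contains the main result, and Section 5 works out the first bad phase.

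We write $\mathbf P$, $\mathbf E$ and $\mathbf I$ for probability, expectation and the indicator function. The abbreviation w.h.p. means with probability tending to one as $n\to\infty$. The letter $C$ denotes positive constants independent of $n$, and $G_S$ is the principal submatrix of $G$ with index set $S$.

## 2 Two Support Vector Machines

Let $\Phi$ be the feature map with $\langle\Phi(x),\Phi(x')\rangle=(\langle x,x'\rangle+1)^p$. A weight vector $w$ classifies $x$ by the sign of $\langle w,\Phi(x)\rangle$. Its risk $R[w]$ is the probability of misclassifying a fresh example. The following result motivates our question but is not used in the proofs.

**Theorem 1 (Herbrich and Graepel [8]).** *Suppose the labels are given by a linear classifier in feature space. With probability at least $1-\delta$ over $m$ examples, every $w$ with normalised margin $\Gamma=\min_i y_i\langle w,\Phi(x_i)\rangle/(\|w\|\|\Phi(x_i)\|)>0$ satisfies*
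$$R[w]\le\frac2m\Big(d\ln\frac1{1-\sqrt{1-\Gamma^2}}+2\ln m+\ln\frac1\delta+2\Big),$$
*where $d$ is the smaller of $m$ and the dimension of the feature space.*

We compare two machines. Both minimise $\|w\|$, subject to
$$\text{SVM:}\quad y_i\langle w,\Phi(x_i)\rangle\ge1,\qquad\qquad\text{nSVM:}\quad y_i\langle w,\Phi(x_i)\rangle\ge\|\Phi(x_i)\|.$$
The second is the SVM on normalised feature vectors, and it maximises $\Gamma$.

**The model.** The test input $x_0$ and the training inputs $x_1,\dots,x_m$ are independent and uniform in the ball of radius $\sqrt n$ about the origin of $\mathbb R^n$. Each coordinate thus has variance close to one. Each label, including the test label, is independently $-1$ with probability $\eta\in(0,1/2)$ and $+1$ otherwise. This noisy constant target is a standard test case for overfitting [9]. We fix $\eta$ and $\mu>\sqrt3$, put $\alpha=\ln\mu$, and let $n\to\infty$ with
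$$m=\lfloor\mu^n\rfloor,\qquad p\text{ even},\qquad p/n^2\to\infty.\tag{1}$$
The degree may therefore be polylogarithmic in $m$.

## 3 Chain Analysis

Put
$$\kappa_{ij}=\frac{|\langle x_i,x_j\rangle+1|}{\sqrt{(\|x_i\|^2+1)(\|x_j\|^2+1)}}.$$
Let $t_i=\sqrt{n/(\|x_i\|^2+1)}$ for the SVM and $t_i=1$ for the nSVM. As $p$ is even, the unit vectors $\hat\Phi_i=\Phi(x_i)/\|\Phi(x_i)\|$ have inner products $\kappa_{ij}^p$. Up to a rescaling of $w$, the constraints of both machines read $y_i\langle w,\hat\Phi_i\rangle\ge t_i^p$. The Kuhn–Tucker conditions give $w=\sum_i\beta_iy_i\hat\Phi_i$ with
$$\beta_i=\max\Big(0,\ t_i^p-y_i\sum_{l\ne i}y_l\beta_l\kappa_{il}^p\Big).\tag{2}$$

**Definition 1 (Chains and rivals).** A *chain* of length $\ell$ is a sequence $\pi=(i_1,\dots,i_\ell)$ of training indices in which consecutive terms differ. Its *root* is $i_\ell$. With $i_0=0$, its *weight* is
$$W(\pi)=\ln t_{i_\ell}+\sum_{j=1}^\ell\ln\kappa_{i_{j-1}i_j}.$$
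It is *alternating* if the labels $y_{i_1},\dots,y_{i_\ell}$ alternate. A *rival* of an alternating chain $(i_1,\dots,i_k)$ is a chain that begins with $i_1,\dots,i_j$, for some $0\le j\le k$, and continues with a non-empty alternating chain whose first label is $y_{i_j}$. For $j=0$ this label is understood to be $-y_{i_1}$.

**Lemma 1 (A dominant chain decides).** *Suppose $m\kappa_{ij}^p<1$ for all distinct training indices. Let $\pi=(i_1,\dots,i_k)$ be alternating and of finite weight. Suppose every rival $\pi'$, of length $\ell$ say, satisfies*
$$p\,(W(\pi)-W(\pi'))>(\ell+1)\ln m+\ln(k+1).$$
*Then the machine assigns the label $y_{i_1}$ to $x_0$.*

*Proof.* The matrix $(\kappa_{ij}^p)$ is strictly diagonally dominant, so the constraints are feasible. If $\beta_l>0$, then (2) gives either $\beta_l\le mt_l^p$, or $\beta_l\le m\kappa_{ll'}^p\beta_{l'}<\beta_{l'}$ for some $l'$ of the opposite label. Iterating, we find an alternating chain $l=l_1,\dots,l_r$ with
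$$\beta_l\le m^r(t_{l_r}\kappa_{l_1l_2}\cdots\kappa_{l_{r-1}l_r})^p.\tag{3}$$
For $0\le j\le k$ let $P_j=\prod_{h=1}^j\kappa_{i_{h-1}i_h}^p$. Let $S_j$ be the sum of $\beta_l\kappa_{i_jl}^p$ over all $l\neq i_j$ with label $y_{i_j}$, using the convention of Definition 1 for $j=0$. By (3), each of the at most $m$ non-zero terms of $P_jS_j$ is bounded by $m^\ell e^{pW(\pi')}$ for some rival $\pi'$ of length $\ell$. Hence $P_jS_j<e^{pW(\pi)}/(k+1)$.

From (2) and the expansion of $w$ we have
$$y_{i_1}\langle w,\hat\Phi_0\rangle\ge P_1\beta_{i_1}-S_0,\qquad P_k\beta_{i_k}\ge e^{pW(\pi)}-P_kS_k,$$
$$P_j\beta_{i_j}\ge P_{j+1}\beta_{i_{j+1}}-P_jS_j\qquad(1\le j<k).$$
Adding these inequalities gives $y_{i_1}\langle w,\hat\Phi_0\rangle>0$. ∎

We next study the shape of a heavy chain. Let $\mathcal G_k$ be the convex set of positive definite matrices $G=(G_{ij})_{0\le i,j\le k}$ with unit diagonal and all $G_{i-1,i}>0$. Such a matrix will record the directions of the test point and the $k$ chain points. With $c=G_{0k}$, define
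$$A=\sum_{i=1}^k\ln G_{i-1,i},\qquad F=\alpha+\tfrac12\ln(1-c^2),\qquad B=(k-1)\alpha+\tfrac12\ln\frac{\det G}{1-c^2}.$$
Section 4 will show that $F$ is the largest value of $\ln t$ available for the root, and that $B$ is the exponent of the expected number of ways to fill in the other points. We therefore put
$$V_k=\sup\{A+F:\ G\in\mathcal G_k,\ B\ge0\},\qquad L_\lambda=A+F+\lambda B.$$
For $k=1$ we have $B=0$ and $V_1=\ln(\mu/2)$, attained at $c=1/\sqrt2$. We set $\lambda_1=0$.

**Lemma 2 (Optimal shape).** *Let $k\ge2$ and $0<\lambda\le1$. Then $L_\lambda$ is strongly concave on $\mathcal G_k$ and has a unique maximiser $G^*$. The entries $G^*_{i-1,i}$ have a common value $a>1/\sqrt3$, and $\rho_i=G^*_{0i}$ satisfies $1=\rho_0>\rho_1>\dots>\rho_k>0$.*

*Proof.* Write $L_\lambda=A+(1-\lambda)F+\lambda(k\alpha+\frac12\ln\det G)$. All three terms are concave and bounded above, and the last is strongly concave because $G$ is bounded. Their sum tends to $-\infty$ at the boundary of $\mathcal G_k$. So $G^*$ exists and is unique.

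Let $J=(G^*)^{-1}$ and $a_i=G^*_{i-1,i}$. Stationarity says
$$\lambda J_{i-1,i}=-1/a_i,\qquad\lambda J_{0k}=(1-\lambda)c/(1-c^2),\tag{4}$$
and that all other entries above the diagonal of $J$ vanish. For $0<i<k$, row $i$ of $JG^*=I$ gives $\lambda J_{ii}=\lambda+2$ and
$$(\lambda+2)G^*_{ij}=G^*_{i-1,j}/a_i+G^*_{i+1,j}/a_{i+1}\qquad(j\ne i).$$
Comparing $j=i-1$ with $j=i+1$ yields $a_i=a_{i+1}$. The case $j=0$, and the entries $(k,0)$ and $(k,k)$ of $JG^*=I$, then give
$$\rho_{i-1}+\rho_{i+1}=a(\lambda+2)\rho_i\quad(0<i<k),\qquad\rho_{k-1}=2a\rho_k.\tag{5}$$

An irreducible positive definite matrix with non-positive off-diagonal entries has an entrywise positive inverse. If $c\le0$, this fact would apply to $J$ and give $c>0$. Hence $c>0$. Now read the recurrence in (5) as a linear system for $\rho_1,\dots,\rho_{k-1}$ with matrix $J^\circ=J_{\{1,\dots,k-1\}}$. The same fact shows that all $\rho_i>0$.

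In particular $\rho_2=a^2(\lambda+2)-1>0$, so $a^2>1/3$. The ratios $\rho_i/\rho_{i-1}$ are iterates of the increasing map $r\mapsto a(\lambda+2)-1/r$, so they are monotone. The first is $a<1$ and the last is $1/(2a)<1$. ∎

**Lemma 3 (The multiplier and partial chains).** *Let $k\ge2$. There is a unique $\lambda_k\in(0,1)$ whose maximiser $G^*$ satisfies $B(G^*)=0$, and so $V_k=\max L_{\lambda_k}$. The value $V_k$ is analytic in $\alpha$, with derivative $1+(k-1)\lambda_k$, and $\lambda_k\le2/(\mu^2-1)$. Moreover,*
$$\chi(S)=|S|\alpha+\tfrac12\ln\det G^*_{S\cup\{0\}}-F(G^*)\,\mathbf I_{k\in S}$$
*vanishes for $S=\{k\}$ and $S=\{1,\dots,k\}$, and is positive for every other non-empty $S\subset\{1,\dots,k\}$.*

*Proof.* The maximiser $G^*(\lambda)$ is analytic in $\lambda$ and does not depend on $\alpha$. We have
$$\frac{d}{d\lambda}B(G^*(\lambda))=-\nabla B^\top(\nabla^2L_\lambda)^{-1}\nabla B>0,$$
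because $\partial B/\partial G_{01}=J_{01}\ne0$.

At $\lambda=1$, the inequality $\det G\le\prod_i(1-G_{i-1,i}^2)$ shows that $G^*_{ij}=2^{-|i-j|/2}$. There $B=(k-1)\alpha-\frac12\ln(2^k-1)>0$, since $\mu^2>3$.

Suppose $B(G^*(\lambda))\ge0$ for all $\lambda$. As $\max L_\lambda$ is bounded below and $B\le(k-1)\alpha$, the quantities $A$, $F$ and $\ln\det G^*$ would be bounded below. Then $J$ would stay bounded, contradicting (4) as $\lambda\to0$. So $\lambda_k$ exists and is unique. The implicit function theorem gives analyticity, and differentiating $L_{\lambda_k}(G^*)$ in $\alpha$ gives the derivative.

The two zeros of $\chi$ follow from the definitions and $B(G^*)=0$. Let $k\in S$ and $U=\{1,\dots,k\}\setminus S$. Jacobi's identity for complementary minors gives $\chi(S)=\frac12\ln\det J_U-|U|\alpha$. In particular
$$\det J^\circ=\mu^{2(k-1)},\tag{6}$$
and Hadamard's inequality gives $\mu^2\le1+2/\lambda_k$.

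The matrix $J^\circ$ is tridiagonal with constant diagonals. The ratios of its successive leading minors $d_j$ start at $J_{11}$ and are iterates of $r\mapsto J_{11}-(\lambda_ka)^{-2}/r$, so they decrease strictly. By (6), $d_j>\mu^{2j}$ for $0<j<k-1$. If $U$ is a non-empty proper subset of $\{1,\dots,k-1\}$, then $\det J_U$ is a product of such minors, and so $\chi(S)>0$.

Finally let $k\notin S$, and view $G^*$ as the Gram matrix of vectors $g_0,\dots,g_k$. Then
$$\chi(S)-\chi(S\cup\{k\})=\ln\frac{\operatorname{dist}(g_k,\operatorname{span}\{g_0\})}{\operatorname{dist}(g_k,\operatorname{span}\{g_i:i\in S\cup\{0\}\})}\ge0.$$
This settles every case except $S=\{1,\dots,k-1\}$. In that case the inequality is strict because $J_{k-1,k}\ne0$. ∎

The next lemma shows that the best length cannot skip a value. Exchanging the tails of two paths, as in its proof, is a device from the theory of $k$-link paths [1].

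**Lemma 4 (Optimal length).** *The sequence $(V_k)$ is strictly concave. It has a unique maximising index $K(\mu)$ for all $\mu>\sqrt3$ outside a set $D$ with finitely many points in each bounded interval. The function $K$ is locally constant off $D$, changes by at most one across each point of $D$, and tends to infinity. It equals one exactly when*
$$\mu<\mu_1=\big(1-4/(3\sqrt3)\big)^{-1/2}=2.084\ldots$$

*Proof.* Fix $k\ge2$ and $\lambda=\lambda_k$, and let $H_j=\max_{\mathcal G_j}L_\lambda$. Then $H_j\ge V_j$ and $H_k=V_k$. For concavity it suffices to show $H_{k-1}+H_{k+1}<2H_k$.

Prescribe $G_{0i}=\cos\varphi_i$, with $\varphi_0=0$ and $\varphi_1,\dots,\varphi_j\in(0,\pi/2)$. The remaining freedom is the matrix of partial correlations given index $0$. If its entries next to the diagonal are $r_i$, its determinant is at most $\prod(1-r_i^2)$, and equality can be attained. So the best value of $L_\lambda$ for these angles is
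$$\sum_{i=1}^jh(\varphi_{i-1},\varphi_i)+(1-\lambda)(\alpha+\ln\sin\varphi_j),\tag{7}$$
where
$$h(\varphi,\psi)=\lambda(\alpha+\ln\sin\psi)+\max_{0\le r<1}\Big[\ln(\cos\varphi\cos\psi+r\sin\varphi\sin\psi)+\tfrac\lambda2\ln(1-r^2)\Big].$$
Apart from terms depending on one angle only, $h$ equals $\max_r[\ln(1+r\tan\varphi\tan\psi)+\frac\lambda2\ln(1-r^2)]$. This is a convex non-decreasing function of $\ln\tan\varphi+\ln\tan\psi$. Therefore
$$h(\varphi,\psi)+h(\varphi',\psi')\ge h(\varphi,\psi')+h(\varphi',\psi)\qquad(\varphi\le\varphi',\ \psi\le\psi').\tag{8}$$

Let $(\varphi_i)$ and $(\psi_i)$ be the optimal angles for lengths $k-1$ and $k+1$. Both sequences increase strictly by Lemma 2, and $\varphi_0<\psi_1$.

Suppose first that $\varphi_i<\psi_{i+1}$ and $\varphi_{i+1}\ge\psi_{i+2}$ for some $i\le k-2$. Form the two sequences
$$(\varphi_0,\dots,\varphi_i,\psi_{i+2},\dots,\psi_{k+1}),\qquad(\psi_0,\dots,\psi_{i+1},\varphi_{i+1},\dots,\varphi_{k-1}).$$
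Each has $k$ steps, and by (8) their values (7) add up to at least $H_{k-1}+H_{k+1}$. They differ in position $i+1$, so they are not both optimal. This proves the claim in the first case.

Otherwise $\varphi_{k-1}<\psi_k$. The best gain from appending one step to a sequence ending at $\varphi$ is
$$T(\varphi)=\max_\psi\,[h(\varphi,\psi)+(1-\lambda)\ln\sin\psi]-(1-\lambda)\ln\sin\varphi.$$
Thus $H_{k+1}-H_k\le T(\psi_k)$ and $H_k-H_{k-1}\ge T(\varphi_{k-1})$, and it remains to show that $T$ decreases strictly. Put $\sigma=\sin\varphi$, $u=\sigma\sqrt{1-r^2}$, $f=\sqrt{\sigma^2-u^2}$ and $g=\sqrt{1-u^2}$. Maximising over $\psi$ gives
$$T=\text{const}+\max_{0<u\le\sigma}[\ln(f+g)+\lambda\ln u]-\ln\sigma.$$
The maximum is attained at the unique solution of $u^2=\lambda fg$. Hence
$$\frac{dT}{d\ln\sigma}=\frac{\sigma^2}{f(f+g)}-1=-\frac{(1-\lambda)g}{f+g}<0.$$
This completes the proof of strict concavity.

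If $B\ge0$, then $\prod_{i<k}(1-G_{i-1,i}^2)\ge\det G/(1-c^2)\ge\mu^{-2(k-1)}$. Applying the inequality of the means twice gives
$$V_k\le\alpha+\tfrac{k-1}2\ln(1-\mu^{-2}).$$
So the maximising indices are bounded on bounded ranges of $\mu$.

As $\mu\to\infty$, $V_k-\alpha$ tends to $\sup_{\mathcal G_k}[A+\frac12\ln(1-c^2)]$. This supremum is negative by compactness. Equally spaced vectors on a quarter circle show that it is at least $k\ln\cos(\pi/2k)$, which tends to zero. Hence the maximising indices tend to infinity with $\mu$.

For $k=2$, the condition $B\ge0$ says that the projection of the middle vector onto the plane of the other two has squared length at most $1-\mu^{-2}$. The best value of $G_{01}G_{12}$ is then $(1-\mu^{-2})(1+c)/2$. Optimising $A+F$ gives $c=1/2$ and
$$V_2=\ln\Big(\tfrac{3\sqrt3}8\,\mu(1-\mu^{-2})\Big).\tag{9}$$
So $V_1>V_2$ exactly when $\mu<\mu_1$.

By concavity, $D$ consists of the zeros of the functions $V_{k+1}-V_k$, and it lies in $[\mu_1,\infty)$. These functions are analytic and positive for large $\mu$, so their zeros are isolated. By strict concavity no two of them vanish at the same $\mu$. The remaining claims follow. ∎

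## 4 An Exact Limit for the Generalisation Error

Fix $\mu\notin D$. Write $k=K(\mu)$, $\lambda=\lambda_k$ and $V=V_k$, and let $G^*$ be the corresponding maximiser, with first row $(\rho_i)$. Until further notice, weights refer to the unnormalised machine.

Write $x_i=\sqrt n\,e^{-s_i}u_i$. The $u_i$ are uniform unit vectors, the $ns_i$ are standard exponential variables, and all are independent. The Gram matrix of $\ell+1$ independent uniform unit vectors has density
$$C_{n,\ell}(\det G)^{(n-\ell-2)/2},\qquad C_{n,\ell}\sim(n/2\pi)^{\ell(\ell+1)/4},\tag{10}$$
with respect to its entries above the diagonal [15, Section 5.1].

A union bound shows that w.h.p. all $s_i\le2\alpha$ and all $1-\langle u_i,u_j\rangle^2\ge\mu^{-6}$ for $i\ne j$. We also have the identities
$$\kappa_{ij}=\frac{|\langle u_i,u_j\rangle+e^{s_i+s_j}/n|}{\sqrt{(1+e^{2s_i}/n)(1+e^{2s_j}/n)}},\qquad t_i=\frac{e^{s_i}}{\sqrt{1+e^{2s_i}/n}}.\tag{11}$$
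So there is a constant $b>0$ such that w.h.p. $\kappa_{ij}\le e^{-b}$ and $|\langle u_i,u_j\rangle|\le e^{-b}$ for all $i\ne j$.

Define the *score* of a chain of length $\ell$ by
$$Z(\pi)=s_{i_\ell}+\sum_{j=1}^\ell\ln|\langle u_{i_{j-1}},u_{i_j}\rangle|.$$
On the event just described,
$$\max(W(\pi),Z(\pi))\le2\alpha-b\ell.\tag{12}$$

For a chain with distinct indices, choose signs $\varepsilon_0=1,\varepsilon_1,\dots,\varepsilon_\ell$ so that the Gram matrix $G(\pi)$ of the vectors $\varepsilon_ju_{i_j}$ lies in $\mathcal G_\ell$. Then $Z=s_{i_\ell}+A(G(\pi))$. Call the chain *typical* if
$$\ell=k,\qquad\|G(\pi)-G^*\|\le n^{-1/5},\qquad|s_{i_k}-F(G^*)|\le n^{-1/5}.$$

**Lemma 5 (Heavy chains are typical).**

*(a) W.h.p. every chain with $\max(W,Z)\ge V-n^{-1/2}$ is typical and satisfies $W=Z+(\gamma_\varepsilon+o(1))/n$. The error term is uniform, and the constant $\gamma_\varepsilon$ depends only on $\mu$ and the signs.*

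*(b) The expected number of pairs of distinct typical chains that share a point other than a common root tends to zero.*

*Proof.* (a) By (11) and (12), such a chain has bounded length and $W=Z+O(1/n)$. For a fixed chain of $\ell$ distinct indices, (10) shows that
$$\mathbf E\exp\Big((n-\ell-2)\Big(\sum_{j=1}^\ell s_{i_j}-\tfrac12\ln\det G\Big)\Big)$$
is at most polynomial in $n$. Apply Markov's inequality and a union bound over at most $m^\ell$ chains. W.h.p. all chains of bounded length with distinct indices then satisfy
$$\sum_{j=1}^\ell s_{i_j}\le F+B+n^{-1/2},\qquad s_{i_\ell}\le F+n^{-1/2}.$$
The second inequality is the first one applied to the root alone. Combining them with weights $\lambda_\ell$ and $1-\lambda_\ell$ gives
$$Z\le L_{\lambda_\ell}(G)-\lambda_\ell\sum_{1\le j<\ell}s_{i_j}+n^{-1/2}\le V_\ell+n^{-1/2}.$$
This excludes $\ell\ne k$. It also excludes repeated indices, because erasing the loops of a chain raises its score by at least $b$.

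For $\ell=k$, strong concavity gives $G=G^*+O(n^{-1/4})$. Moreover $s_{i_j}=O(n^{-1/2})$ for $1\le j<k$, and $s_{i_k}=Z-A=F(G^*)+O(n^{-1/4})$. So the chain is typical. Since $s_0\le n^{-1/2}$ w.h.p., inserting these estimates in (11) gives the expansion of $W$.

(b) A point in position $j$ of a typical chain has $|\langle u_0,u_{i_j}\rangle|=\rho_j+o(1)$. The $\rho_j$ are distinct, so a shared point has the same position in both chains.

Let $S$ be the set of shared positions. By (10), the expected number of possible shared parts is at most $e^{n\chi(S)+o(n)}$. Given one of them, the expected number of typical completions is at most $e^{-n\chi(S)+o(n)}$, since $\chi(\{1,\dots,k\})=0$. Two completions with disjoint indices are conditionally independent. So the expected number of pairs is at most $e^{-n\chi(S)+o(n)}$, and $\chi(S)>0$ by Lemma 3. ∎

Put $v_n=V-\lambda\ln n/(2n)$. For $y=\pm1$, let $M_y$ be the largest value of $n(W-v_n)$ over alternating chains of length $k$ with root label $y$. Let $q_y$ be the probability that $k-1$ independent labels alternate starting from $-y$, with $q_y=1$ if $k=1$. Put
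$$\omega_y=\mathbf P(y_1=y)\,q_y^\lambda.$$
The two-level Poisson structure in the next proof is of the kind familiar from Ruelle's cascades [17].

**Lemma 6 (The race between the root labels).** *There is a constant $C>0$ such that, for all real $\tau_{+1}$ and $\tau_{-1}$,*
$$\mathbf P(M_{+1}\le\tau_{+1},\ M_{-1}\le\tau_{-1})\to\exp\Big(-C\sum_y\omega_ye^{-\tau_y}\Big).$$

*Proof.* Call an alternating chain of $k$ distinct indices *high* if $\|G-G^*\|\le n^{-1/5}$ and $n(Z-v_n)+\gamma_\varepsilon>\tau_y$, where $y$ is its root label. The claimed limit is continuous in the $\tau_y$. By Lemma 5(a), it therefore suffices to prove that the probability of having no high chain tends to this limit.

*Roots.* Describe a training point by its label, by the sign of $\langle u_0,u\rangle$, and by
$$\xi=\sqrt n\,(c-\rho_k),\qquad z=n(s-F(c)),\qquad\text{where }c=|\langle u_0,u\rangle|.$$
By (10), the points with label $y$ and a given sign have intensity
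$$(C_1+o(1))\,\mathbf P(y_1=y)\,e^{-z}\,d\xi\,dz,\tag{13}$$
uniformly on $|c-\rho_k|\le n^{-1/5}$, $s\ge0$. We have $\rho_k\le1/\sqrt2$; for $k\ge2$ this follows from (5). Hence $F(G^*)>0$, and the restriction $s\ge0$ is eventually void for bounded $(\xi,z)$.

If $k=1$, then $n(Z-V)\to z-C\xi^2$ pointwise, and $n(Z-V)\le z-\xi^2/C'$ throughout. The expected number of high points with label $y$ thus tends to a constant multiple of $\mathbf P(y_1=y)e^{-\tau_y}$. The points are independent given $u_0$, which proves this case. From now on let $k\ge2$.

*Completions of a root.* Let $N=k(k+1)/2$. Fix a root and a sign pattern. By (10), $m^{k-1}$ times the conditional density of the other $N-1$ entries of $G$ equals
$$(C_2+o(1))\,n^{(N-1)/2}e^{nB(G)}.$$
Replace $G_{01}$ by the coordinate $r=n(A+F-v_n)$. Replace the remaining $N-2$ entries by the corresponding entries $\zeta$ of $\sqrt n(G-G^*)$. The Jacobian is $(a+o(1))n^{-N/2}$, and
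$$nB=n(L_\lambda-V)/\lambda+\tfrac12\ln n-r/\lambda.$$
The powers of $n$ cancel, leaving the intensity
$$(C_2a+o(1))\,e^{n(L_\lambda-V)/\lambda}e^{-r/\lambda}\,d\zeta\,dr.$$
An alternating completion is high when $r>\tau_y-z-\gamma_\varepsilon$.

For fixed $(\xi,\zeta,r)$ we have $\sqrt n(A+F-V)\to0$, so $\sqrt n(G_{01}-a)$ tends to a linear function of $(\xi,\zeta)$. By Taylor's theorem, $n(L_\lambda-V)$ tends to a quadratic form in $(\xi,\zeta)$. By strong concavity it is always at most $-(\xi^2+\|\zeta\|^2)/C$. Now apply dominated convergence, sum over the signs and multiply by $q_y$. The expected number of high chains with the given root tends, locally uniformly in $(\xi,z)$, to
$$\Lambda=q_y\Psi_\pm(\xi)\,e^{(z-\tau_y)/\lambda}.$$
Here $\Psi_\pm>0$ depends on the sign of the root but not on its label. The same estimate bounds the expectation by $Ce^{-\xi^2/C+z/\lambda}$, for all roots and all large $n$.

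*Poisson approximation.* Since $\lambda<1$, the function $e^{-z}\min(1,Ce^{-\xi^2/C+z/\lambda})$ is integrable. By (13), the probability of a high chain rooted outside a large box in the $(\xi,z)$-plane is therefore as small as we please.

Fix such a box, and condition on $u_0$ and on the labelled points inside it. Their number is bounded in probability. They cannot be non-root points of high chains, because $\rho_j\ne\rho_k$ for $j<k$. The other points remain independent, and the conditioning changes the probability of a completion by a factor $1+O(1/m)$.

We use the following form of the Chen–Stein bound [2, Theorem 1]. Suppose that each of finitely many events $\mathcal A_i$ is independent of the family of its non-neighbours, where each event is its own neighbour. Then
$$\Big|\mathbf P(\text{none occurs})-e^{-\sum_i\mathbf P(\mathcal A_i)}\Big|\le\sum_{i\sim j}\mathbf P(\mathcal A_i)\mathbf P(\mathcal A_j)+\sum_{i\sim j,\ i\ne j}\mathbf P(\mathcal A_i\cap\mathcal A_j).$$
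Apply this to the events that given chains rooted in the box are high. Two chains are neighbours if they share a non-root point. The first sum is $O(1/m)$ times the square of the number of roots. The second has expectation tending to zero by Lemma 5(b). So the conditional probability of no such high chain is $\exp(-\sum_{\text{roots}}\Lambda)+o(1)$, in probability.

Average over the independent roots using (13), and then let the box grow. The limiting probability is
$$\exp\Big(-C_1\sum_{y,\pm}\mathbf P(y_1=y)\iint(1-e^{-\Lambda})\,e^{-z}\,dz\,d\xi\Big).$$
A shift of $z$ shows that the inner integral equals $e^{-\tau_y}(q_y\Psi_\pm(\xi))^\lambda$ times a finite positive constant depending only on $\lambda$. ∎

We can now give the main result.

**Theorem 2 (Oscillating learning curve).** *Consider the model of Section 2 with $0<\eta<1/2$, $\mu>\sqrt3$ and the scaling (1). Let $K$ and $D$ be as in Lemma 4.*

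*(a) $\mathbf E R[\mathrm{nSVM}]\to2\eta(1-\eta)$.*

*(b) If $\mu\notin D$ and $K(\mu)$ is odd, then $\mathbf E R[\mathrm{SVM}]\to2\eta(1-\eta)$.*

*(c) If $\mu\notin D$ and $K(\mu)$ is even, then*
$$\mathbf E R[\mathrm{SVM}]\to\frac{(1-\eta)^{1+\theta}+\eta^{1+\theta}}{(1-\eta)^\theta+\eta^\theta}>\frac12,\tag{14}$$
*where $\theta=1-\lambda_{K(\mu)}$ satisfies $1>\theta\ge(\mu^2-3)/(\mu^2-1)>0.4$.*

*As $\mu\to\infty$, open intervals on which (b) applies and open intervals on which (c) applies alternate infinitely often.*

*Proof.* W.h.p. $m\kappa_{ij}^p\le me^{-bp}<1$ for all $i\ne j$, so both machines exist. Choose $\delta_n\to0$ with $\delta_np/n^2\to\infty$. Since $\ln m\le\alpha n$, Lemma 1 applies for large $n$ to any alternating chain of bounded length with the following two properties:

- it outweighs every rival by at least $\delta_n/n$;
- it outweighs every rival of length $\ell\ge\ell_0$ by at least $b\ell/2$, for some constant $\ell_0$.

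(a) Here $t_i=1$. Let $\pi=(i)$, where $i$ maximises $\kappa_{0i}$. Rivals of length $\ell\ge2$ are lighter by at least $b(\ell-1)$.

For rivals of length one, condition on $u_0$ and on all the $s_l$, with $s_l\le2\alpha$. The $\kappa_{0l}$ are then independent. By (10) and (11), their densities have logarithmic derivative $O(n)$ on $[0,e^{-b/2}]$. Hence
$$\mathbf P(u\le\kappa_{0l}\le u+\delta_n/n)\le C\delta_n\,\mathbf P(\kappa_{0l}\ge u)\qquad(0\le u\le e^{-b}).$$
Take for $u$ the largest of the other $\kappa_{0l'}$, and sum over $l$. The two largest values are then within $\delta_n/n$ of each other with probability at most $C\delta_n+o(1)$. As they are at most one, their logarithms differ by at least as much as they do. So the nSVM predicts $y_i$ w.h.p. This label is $-1$ with probability $\eta$ and is independent of the test label, which gives (a).

(b), (c) Let $\pi=(i_1,\dots,i_k)$ be the heaviest alternating chain of length $k$. By Lemma 6, w.h.p. $W(\pi)\ge V-\frac12n^{-1/2}$ and $|M_{+1}-M_{-1}|\ge\delta_n$. Long rivals are handled by (12). Rivals of weight below $V-n^{-1/2}$ are lighter by more than $\delta_n/n$.

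By Lemma 5(a), $\pi$ and every remaining rival are typical. Such a rival has length $k$, so its root label is opposite to that of $\pi$. By Lemma 5(b), w.h.p. it shares no point with $\pi$, so $j=0$ in Definition 1. It is then itself alternating, and it is lighter than $\pi$ by at least $|M_{+1}-M_{-1}|/n$.

Thus the SVM w.h.p. predicts $y_{i_1}=(-1)^{k-1}y_{i_k}$. By Lemma 6, the variables $e^{-M_y}$ converge jointly to independent exponential variables with rates $C\omega_y$. Hence
$$\mathbf P(y_{i_k}=+1)\to\frac{\omega_{+1}}{\omega_{+1}+\omega_{-1}}.$$

If $k$ is odd, then $q_{+1}=q_{-1}$. The prediction is $-1$ with limiting probability $\eta$, which gives (b).

If $k$ is even, then $q_{+1}/q_{-1}=\eta/(1-\eta)$. The prediction is $-1$ with limiting probability $(1-\eta)^\theta/((1-\eta)^\theta+\eta^\theta)$, which gives (14). The bounds on $\theta$ follow from Lemma 3 and $\mu>\mu_1$.

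Finally, by Lemma 4 the function $K$ starts at one, moves in steps of at most one and tends to infinity. So its parity changes infinitely often. ∎

The limit (14) tends to one as $\eta\to0$. With less noise the root is more reliably correct, and a chain of even length more reliably inverts its label.

The oscillation also occurs on a single learning curve. Given $\epsilon>0$, choose any finite increasing sequence of values of $\mu$ at which the parity of $K$ alternates. Then take $\eta$ small, $n$ large and $p=2n^3$. For this one distribution and this one kernel, the expected error of the SVM at the corresponding sample sizes is alternately below $\epsilon$ and above $1-\epsilon$. That of the nSVM is below $\epsilon$ at all of them.

## 5 A Study of the First Bad Phase

The first interval with even $K$ can be located explicitly. Equation (6) gives $\lambda_2=2/(\mu^2-1)$. For $k=3$, the same equation and $a^2>1/3$ give
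$$\mu^4=\frac{(\lambda_3+2)^2-a^{-2}}{\lambda_3^2}>\Big(1+\frac1{\lambda_3}\Big)^2,$$
so $2\lambda_3>\lambda_2$. By Lemma 3, $V_3-V_2$ is therefore strictly increasing. It has a single zero $\mu_2$, and $K=2$ exactly on $(\mu_1,\mu_2)$.

For $k=3$ put $r=\rho_2$. Equations (5) give $a^2=r^2+r/2$ and $\lambda_3=(1-2r^2)/a^2$, and hence
$$\mu^{-2}=\frac{1-2r^2}{\sqrt{1+3r/2}},\qquad e^{V_3}=\frac\mu4\,r^{3/2}(2r+1)\sqrt{3r+2}.$$
Comparing with (9) at $r=0.625$ and $r=0.626$ shows that $2.52<\mu_2<2.54$.

On $(\mu_1,\mu_2)$ we have $\theta=(\mu^2-3)/(\mu^2-1)$. The root is a short input whose direction, up to sign, makes an angle close to $60^\circ$ with the test input. When the noise is small, a single mislabelled example between the two usually reverses its vote. For $\eta=0.01$, Theorem 2 gives the following limits. They are evaluations of the formulas, not simulations.

| Sample size | $K$ | nSVM | SVM |
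|---|---|---|---|
| $2^n$ | 1 | 1.98% | 1.98% |
| $\lfloor2.3^n\rfloor$ | 2 | 1.98% | 91.2% |
| $\lfloor2.5^n\rfloor$ | 2 | 1.98% | 93.6% |
| $\lfloor\mu^n\rfloor$, $\mu$ just above $\mu_2$ | 3 | 1.98% | 1.98% |

Since $\theta>0.4$, the limit at this noise level exceeds 85% in every even phase.

## 6 Conclusion

In the model studied here, and outside the discrete set $D$, normalisation never increases the limiting error. On infinitely many ranges of the sample size it makes the difference between nearest-neighbour accuracy and being wrong more often than right. This supports the recommendation of Herbrich and Graepel by a comparison of actual errors rather than of upper bounds.

The result is asymptotic. It concerns hard margins without offset, high even degree, exponentially large samples and noisy labels, and we do not claim that the same mechanism is at work in their two benchmark data sets. We have not treated the values $\mu\in D$, nor proved that $K$ is monotone.
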